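# Thermodynamic Limits of Non-Bayesian Quickest Change Detection with an Energy Harvesting Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of quickest change detection by an energy harvesting sensor take the energy $E_s$ needed per sample as given. This paper determines what can be achieved when the only constraint on the hardware is the second law of thermodynamics. The samples are independent, with known densities $f_0$ and $f_1$ before and after the change that satisfy mild moment conditions. The sensor works at temperature $T$ and reads each sample without drawing energy from it. Delay and false alarm rate are long-run averages. We give a single-letter formula for the smallest delay at every false alarm rate $1/\gamma$ and every average harvest $\bar H$, and derive two sharp laws from it. First, if the log-likelihood ratio has a density, the optimal unconstrained delay is attained up to $o(1)$ as $\gamma\to\infty$ if and only if $\bar H\ge k_BT\,D(f_0\|f_1)$. Below this threshold the loss is positive but bounded in $\gamma$. Second, if the chi-square divergence $\chi^2$ of $f_1$ from $f_0$ is finite, then as $\bar H\to0$ with $\gamma\sqrt{\bar H}\to\infty$ the smallest delay is

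$$\frac{\log\gamma}{D(f_1\|f_0)}+(1+o(1))\Big(\frac{2a}{3}\Big)^{3/2}\sqrt{\frac{k_BT}{\chi^2\bar H}},$$

where $-a=-2.338\ldots$ is the first zero of the Airy function.

## I. Introduction

A sensor that watches a structure or a process for an abrupt change spends almost all of its life waiting. If it lives on harvested energy, the cost of waiting decides how fast it can react. Without an energy constraint, a false alarm rate of $1/\gamma$ forces a delay of about $\log\gamma/\mathcal I$, where $\mathcal I=D(f_1\|f_0)$. The Cumulative Sum (CUSUM) and Shiryaev–Roberts (SR) procedures attain it [1]. Dey [2] analysed a CUSUM sensor that harvests $\bar H$ per slot on average and pays $E_s$ per sample whenever it can. That analysis has two regimes: the classical first-order delay applies for $\bar H\ge E_s$, and it is multiplied by $E_s/\bar H$ for $\bar H<E_s$.

The threshold $E_s$ describes one device running one algorithm. In this paper, we ask whether the detection problem itself has such a threshold, and what happens below it. We keep the harvest and battery model of [2], and optimize over all classical isothermal devices whose state updates obey the second law. Performance is measured by long-run averages, and energy in units of $k_BT$. Under the moment conditions (1) below, we prove the following.

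- The optimal delay equals the value of a single-letter convex program, for all $\gamma>1$ and $\bar H>0$ (Theorem 1).
- For a non-arithmetic log-likelihood ratio there is a critical energy $E_*$, which equals the *reverse* divergence $D(f_0\|f_1)$ when the log-likelihood ratio has a density. For $\bar H\ge E_*$ the loss in delay vanishes as $\gamma\to\infty$. For $\bar H<E_*$ it stays between two positive constants (Theorems 2 and 3). The coefficient of $\log\gamma$ is therefore the same at every positive power.
- If $\chi^2<\infty$, the loss is asymptotic to $1.946\ldots/\sqrt{\chi^2\bar H}$ as $\bar H\to0$ with $\gamma\sqrt{\bar H}\to\infty$ (Theorem 4).

The last law cannot be reached by skipping samples of a fixed cost $E_s$, since the wait for the first post-change sample then averages at least $E_s/(2\bar H)$. Our sensor uses every sample, but lets each one disturb its memory only slightly.

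Earlier work on energy-limited detection fixes the price of a sample. Geng and Lai [3] and Geng, Bayraktar and Lai [4] proved first-order optimality of greedy sampling for a fixed finite battery. Banerjee and Veeravalli [5] showed that a pre-change duty cycle constraint costs nothing to first order, and our low-power sensor borrows their idea of spending heavily only under suspicion. On the physical side, we use Landauer's principle [6] in the form given by Faist and Renner [7]. The lower bound on dissipation by the information a system holds about its latest input is due to Still et al. [8], and inequality (8) below is a version of it. Energy costs of biochemical estimation and adaptation were studied in [9]–[11]. To our knowledge, the optimal trade-off between power, detection delay and false alarms under the second law has not been determined before.

## II. Sequential Change Detection with a Physical Sensor

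This section recalls the unconstrained problem and then describes the sensors over which we optimize.

### A. Background on quickest change detection

The samples $X_k$ are independent, with density $f_0$ for $k\le\nu$ and $f_1$ for $k>\nu$. We write $\mathbb P^{(\nu)}$ for this law, $\mathbb P_\infty$ when there is no change, and $\mathbb P_1$ when $\nu=0$. The densities are distinct and mutually absolutely continuous. Put $\Lambda=f_1/f_0$, $\Lambda_k=\Lambda(X_k)$, $Z_k=\log\Lambda_k$ and $S_k=Z_1+\dots+Z_k$. Throughout the paper we assume

$$I_0:=D(f_0\|f_1)=-\mathbb E_\infty Z_1<\infty,\qquad \mathbb E_1Z_1^2<\infty. \tag{1}$$

We also write $\mathcal I=\mathbb E_1Z_1$, $\chi^2=\mathbb E_\infty(\Lambda_1-1)^2\in(0,\infty]$ and $\varrho=\mathbb E_\infty\Lambda_1^{1/2}=\mathbb E_1\Lambda_1^{-1/2}<1$. The letter $C$ denotes constants that may change from line to line.

A harvesting sensor runs indefinitely and continues after a false alarm. Let $A_k\in\{0,1\}$ indicate an alarm in slot $k$, let $\tau_\nu=\min\{k>\nu:A_k=1\}$, and let $\tau=\tau_0$. The false alarm rate and the average detection delay are

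$$\mathrm{FAR}=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E_\infty A_k,\qquad \mathrm{ADD}=\limsup_{N\to\infty}\frac1N\sum_{\nu=0}^{N-1}\mathbb E^{(\nu)}[\tau_\nu-\nu].$$

For a stopping rule restarted after each alarm, these are the reciprocal of the average run length to false alarm and Shiryaev's stationary delay.

Extend the samples to $k\le0$ with density $f_0$. Define the stationary SR statistic $R_k$ and the variable $W$ by

$$R_k=\sum_{j\le k}\Lambda_j\cdots\Lambda_k=\Lambda_k(1+R_{k-1}),\qquad W=\sum_{j\ge0}e^{-S_j}.$$

For $k\ge1$,

$$R_k=e^{S_k}\Big(R_0+\sum_{j=0}^{k-1}e^{-S_j}\Big). \tag{2}$$

By subadditivity, $\mathbb E_\infty R_0^s\le\sum_{j\ge1}(\mathbb E_\infty\Lambda_1^s)^j<\infty$ for $0<s<1$, and $\mathbb E_1W^{1/2}\le\sum_j\varrho^j<\infty$. Hence $C_\infty:=\mathbb E_1\log(R_0+W)$ is finite.

We use three published results. In the last two, $Z_1$ is non-arithmetic, $O_h$ is the overshoot of $S_k$ over the level $h$, and $\kappa=\lim_h\mathbb E_1O_h$, $\zeta=\lim_h\mathbb E_1e^{-O_h}$.

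**(F1)** Under $\mathbb P_1$, the mean overshoot of $S_k$ over any nonnegative level is at most $c_L=\mathbb E_1Z_1^2/\mathcal I$ [12].

**(F2)** Let $\tau(h)=\min\{k\ge1:R_k\ge e^h\}$. For each $r\ge0$, as $h\to\infty$,

$$\mathcal I\,\mathbb E_1[\tau(h)\mid R_0=r]=h+\kappa-\mathbb E_1\log(r+W)+o(1),\qquad \mathbb E_1[e^h/R_{\tau(h)}\mid R_0=r]\to\zeta.$$

See [13, Theorem 3.2] and [14, Theorem 4.1].

**(F3)** There is a constant $t_*$ such that, for every real $t$, the cost $\mathcal I\,\mathbb E_1\sigma+e^{-t}\mathbb P_\infty(\sigma<\infty)$ is minimized over randomized stopping times by the one-sided test $\sigma=\min\{k\ge0:t+S_k\ge t_*\}$ [15], [16].

Without an energy constraint, the restarted SR rule minimizes the stationary delay among restarted rules [17]. For non-arithmetic $Z_1$ its delay at false alarm rate $1/\gamma$ is $D_0(\gamma)+o(1)$ [13], where

$$D_0(\gamma)=\frac{\log(\gamma\zeta)+\kappa-C_\infty}{\mathcal I}. \tag{3}$$

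This is our benchmark. We also use standard properties of mutual information $I(\cdot\,;\cdot)$: data processing, convexity in the channel, lower semicontinuity under weak convergence, and the Donsker–Varadhan inequality.

### B. Energy harvesting sensors that obey the second law

The harvested energies $H_k\ge0$ are i.i.d. with mean $\bar H\in(0,\infty)$ and independent of the samples. The battery starts at a fixed finite level $B_1$ and evolves as

$$B_{k+1}=B_k+H_k-E_k,\qquad 0\le E_k\le B_k, \tag{4}$$

where $E_k$ is the energy drawn in slot $k$.

A *sensor* has a countable set of states, an initial state $y_0$, and a subset of alarm states. State $y$ has an energy $\mathcal E(y)$, and the Gibbs weights $g(y)=e^{-\mathcal E(y)}$ are summable. In slot $k$, if $X_k=x$, the state moves from $Y_{k-1}$ to $Y_k$ according to a Markov kernel $K_{k,x}$. We require

$$\sum_yg(y)K_{k,x}(y,y')\le e^{E_k}g(y')\qquad\text{for all }x,y'. \tag{5}$$

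The draws $E_k$ and the kernels may depend arbitrarily on $k$ and the past harvest. Everything that depends on the data is part of the state. In particular, a sensor can spend energy in a data-dependent way by first moving it into an internal store.

Condition (5) with $E_k=0$ says that an unpowered device in thermal equilibrium stays there. In general, (5) is the condition for a kernel to be implementable by Gibbs-preserving operations and work $E_k$ [7, Proposition I]. For example, merging two states of equal energy requires $E_k\ge\log2$, which is Landauer's bound. The sample acts only as a read-only control and supplies no energy. No limit is placed on the number of states or on the speed of the device within a slot.

The object of study is

$$\mathcal D(\gamma,\bar H)=\inf\{\mathrm{ADD}:\ \text{the sensor satisfies (4), (5) and }\mathrm{FAR}\le1/\gamma\},\qquad\gamma>1.$$

## III. The Optimal Trade-off between Power and Delay

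In this section, we remove the battery and the state energies from the problem and replace them by one information constraint.

### A. Stationary detectors

Call a random vector $(V,X,V',A)$ *admissible* if $X\sim f_0$ is independent of $V$, the variables $V,V'\ge1$ have the same law with finite mean, $A\in\{0,1\}$, and

$$V\ge1+\mathbb E[\Lambda(X)(1-A)V'\mid V]. \tag{6}$$

One should think of $V$ and $V'$ as the expected delay if the change happened now, before and after one sample. Define

$$d(\alpha,P)=\inf\{\mathbb EV:\ (V,X,V',A)\text{ admissible},\ \mathbb EA\le\alpha,\ I(X;V',A)\le P\}. \tag{7}$$

Admissibility is preserved by mixing joint laws, and mutual information is convex in the channel, so $d$ is convex. Taking $V=V'=1/\alpha$ and an independent coin $A$ shows that $d$ is finite. Hence $d$ is continuous on $(0,1)\times(0,\infty)$.

A *stationary detector* is a chain $Y_k\sim K_{X_k}(Y_{k-1},\cdot)$, $k\in\mathbb Z$, on a standard Borel space. It is stationary under $\mathbb P_\infty$, future samples are independent of its past, and $A_k$ is a function of $Y_k$. Its *alarm rate* is $\mathbb E_\infty A_0$, its *information rate* is $I(X_0;Y_0)$, and its *delay* is $\mathbb E_1\tau$.

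The value $d(\alpha,P)$ is also the smallest delay of stationary detectors with rates at most $\alpha$ and $P$. Indeed, given a detector with finite delay, put $v(y)=\mathbb E_1[\tau\mid Y_0=y]$. Then $(v(Y_0),X_1,v(Y_1),A_1)$ is admissible under $\mathbb P_\infty$. Conversely, an admissible vector defines a detector with state $Y_k=(V_k,A_k)$, whose kernel is the law of $(V',A)$ given $(V,X)$. Iterating (6) gives $\mathbb E_1[\tau\mid Y_0]\le V_0$.

### B. A lower bound for every sensor

Take a sensor with $\mathrm{FAR}\le1/\gamma$, normalize $g$ to a probability, and condition on the whole harvest sequence $\mathbf H$. Let $\mu_k$ be the conditional law of $Y_k$ under $\mathbb P_\infty$. By (5) and data processing,

$$D(\mu_{k-1}K_{k,x}\|g)\le D(\mu_{k-1}K_{k,x}\|gK_{k,x})+E_k\le D(\mu_{k-1}\|g)+E_k.$$

The average of the left side over $x\sim f_0$ is $D(\mu_k\|g)$ plus the mutual information between $X_k$ and $Y_k$. Summing over $k$, using (4), and averaging over $\mathbf H$, we get

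$$\sum_{k=1}^NI(X_k;Y_k,\mathbf H)\le N\bar H+B_1-\log g(y_0). \tag{8}$$

For $0\le k<N$ put $V_k=\mathbb E^{(k)}[\min(\tau_k,N)-k\mid Y_k,\mathbf H]$. Redefine $A_N=1$ and set $V_N=V_0$. Then

$$V_k=1+\mathbb E_\infty[\Lambda_{k+1}(1-A_{k+1})V_{k+1}\mid Y_k,\mathbf H].$$

If $J$ is independent and uniform on $\{0,\dots,N-1\}$, the vector $(V_J,X_{J+1},V_{J+1},A_{J+1})$ is therefore admissible. As $N\to\infty$, its alarm probability is at most $1/\gamma+o(1)$ and $\mathbb EV_J\le\mathrm{ADD}+o(1)$. Its mutual information is at most $\bar H+o(1)$ by (8). Continuity of $d$ gives $\mathrm{ADD}\ge d(1/\gamma,\bar H)$.

### C. Construction of a sensor

Take an admissible vector with $\mathbb EA<1/\gamma$ and $I(X;V',A)<\bar H$. We build a sensor whose FAR and ADD exceed $\mathbb EA$ and $\mathbb EV$ by arbitrarily little. The difficulty is that (5) must hold for every input, whereas mutual information is an average.

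*Step 1: finitely many states.* Fix a small $\epsilon>0$. Set $A=1$ also whenever an independent coin of bias $\epsilon$ shows heads. Then (6) holds with $V,V'$ truncated at $1/\epsilon$. Apply the map $v\mapsto\epsilon\lceil v/\epsilon\rceil/(1-\epsilon)$ to the truncated variables. This preserves (6), because $1+(v-1+\epsilon)/(1-\epsilon)=v/(1-\epsilon)$. Finally, on heads replace $V'$ by an independent copy, which affects neither its law nor (6).

These changes do not increase the mutual information, and they increase $\mathbb EA$ and $\mathbb EV$ by $O(\epsilon)$. We obtain a stationary detector with finitely many states, kernels $K_x$, and a positive stationary law $\pi$. At each step, with probability $\epsilon$, it raises an alarm and forgets its state.

*Step 2: a constant energy per sample.* Let $\iota(x,y')=\log[(\pi K_x)(y')/\pi(y')]$. This function is bounded above, and its stationary mean is the information rate $P<\bar H$. Choose $E_s\in(P,\bar H)$ and $0<\delta<(E_s-P)/2$. For a large integer $M$, the function

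$$s(x,y')=\min\{M,\ \lfloor(E_s-\iota(x,y'))/\delta\rfloor-1\}$$

is bounded and integer valued, has positive stationary mean, and satisfies $\iota+\delta s\le E_s-\delta$.

Fix a large integer $m\ge M$. The sensor has operating states $(y,b)$, where $b\in\{0,\dots,2m-1\}$ is the level of an internal store, and recovery states $r_1,\dots,r_L$. From $(y,b)$ it draws $y'\sim K_x(y,\cdot)$ and computes $b'=b+s(x,y')$. It then moves

- to $(y',b')$ if $0\le b'<2m$;
- to $(y',b'-m)$ if $b'\ge2m$ (overflow);
- to $r_1$ if $b'<0$ (underflow).

From $r_j$ it moves to $r_{j+1}$, and from $r_L$ to $(y,m)$ with $y\sim\pi$. It raises an alarm in every recovery state and whenever $y$ is an alarm state. The weights are

$$g(y,b)=\pi(y)e^{-\delta b},\qquad g(r_j)=\frac{e^{-(j-1)E_s}}{1-e^{-\delta}},$$

and $L=O(m)$ is the least index with $g(r_L)\le e^{-2\delta m}$.

We check (5). Ordinary moves bring to the state $(y',b')$ a weight of at most

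$$(\pi K_x)(y')e^{-\delta(b'-s)}=e^{\iota+\delta s}g(y',b')\le e^{E_s-\delta}g(y',b').$$

Overflows bring at most $e^{-\delta m}$ times this bound, and $r_L$ brings at most $e^{-\delta m}g(y',b')$. For large $m$ the total is below $e^{E_s}g(y',b')$. The state $r_1$ receives at most the total weight of the operating states, which is at most $g(r_1)$. The state $r_{j+1}$ receives exactly $e^{E_s}g(r_{j+1})$. So (5) holds with $E_k=E_s$.

Suppose for now that every sample is processed. The $y$-chain regenerates with probability $\epsilon$, so its Poisson equation has a bounded solution. Under $\mathbb P_\infty$, the partial sums of $s$ are therefore a positive linear drift, plus a martingale with bounded increments, plus a bounded term. By Azuma's inequality they ever fall below $-m$ with probability $O(e^{-cm})$ for some $c>0$, from any starting state.

Every underflow is preceded by such a fall, starting from the last slot at which $b\ge m$. Hence the long-run fraction of time in recovery is $O(me^{-cm})$. Over $l$ slots without recovery, the $y$-chain forgets its state with probability at least $1-(1-\epsilon)^l$. It follows that the long-run law of $y$ tends to $\pi$ as $m\to\infty$.

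After a change, the expected delay from $(y,b)$ is at most the $V$-coordinate of $y$, since an underflow is itself an alarm. From a recovery state it is at most $1+\max V$. Thus FAR and ADD are at most $\mathbb EA+o(1)$ and $\mathbb EV+o(1)$ as $m\to\infty$.

*Step 3: the battery.* Process $X_k$ if $B_k\ge E_s$. Otherwise keep the state and draw nothing, which satisfies (5). Since $B_k\ge\sum_{j<k}(H_j-E_s)\to\infty$, there are almost surely finitely many idle slots. They do not affect long-run averages of bounded functions of the state.

It remains to count idle slots during the delay. Let $p_\nu\to0$ be the probability of an idle slot after $\nu$. The wait before each processed sample has a uniformly bounded second moment. Given the harvest, an $i$-th sample after $\nu$ is needed with probability at most $(1-\epsilon)^{i-2}$. By the Cauchy–Schwarz inequality, idle slots add $O(\sqrt{p_\nu})$ to the expected delay, so they do not increase ADD.

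Together with Section III-B and the continuity of $d$, this proves the following result.

**Theorem 1.** *For every $\gamma>1$ and $\bar H>0$,*

$$\mathcal D(\gamma,\bar H)=d(1/\gamma,\bar H).$$

*The infimum is approached by finite-state sensors that pay a constant $E_s<\bar H$ per sample and take a sample whenever the battery allows.*

## IV. Performance Analysis when $\bar H\ge E_*$

In this section, $Z_1$ is non-arithmetic. We show that the benchmark (3) is attained once $\bar H$ reaches

$$E_*:=I(Z_0;R_0),$$

the information that the stationary SR statistic holds about the latest sample.

### A. The critical energy

The quantity $E_*$ is the Furstenberg entropy of the SR recursion. The following computation is an instance of the classical relation between that entropy and the Lyapunov exponent [18].

Let $\omega_k$ be independent and uniform on $[0,1]$. For $\epsilon\ge0$, let $R^\epsilon_k=\Lambda_k(1+\epsilon\omega_k+R^\epsilon_{k-1})$ be the stationary solution. If $\epsilon>0$, or if $Z_0$ has a density, then $R_0^\epsilon$ has a density $p$. The information density of $(Z_0,\omega_0)$ and $R_0^\epsilon$ is then

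$$-Z_0+\big[\log p(R^\epsilon_{-1})-\log p(R^\epsilon_0)\big].$$

An information density has an integrable negative part, so the bracket does too. The two terms in the bracket have the same law. Clipping both to $[-M,M]$ gives a difference with mean zero, whose positive and negative parts increase with $M$. So the bracket has mean zero, and $I(Z_0,\omega_0;R_0^\epsilon)=I_0$.

If $Z_0$ has a density, the case $\epsilon=0$ gives $E_*=I_0$. In general, letting $\epsilon\to0$ gives $E_*\le I_0$ by lower semicontinuity. Finally, the conditional laws of $\log R_0=Z_0+\log(1+R_{-1})$ given $Z_0$ are distinct translates of one law, so $E_*>0$.

**Lemma 1.** *We have $0<E_*\le D(f_0\|f_1)$. Equality holds on the right if $Z_1$ has a Lebesgue density.*

*Remark.* The stationary CUSUM statistic equals $Z_0$ with positive probability, because of its reflection at zero. If $Z_0$ has a density, its information rate is infinite. This is why we work with the SR statistic.

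### B. An SR detector that is never reset

Let $L=\lceil e^{h/2}\rceil$. Let $L_k$ be the number of consecutive slots, ending with slot $k$, in which the statistic is below $e^h$, capped at $L$. Raise an alarm in slot $k$ if

$$\big(R_k\ge e^h\text{ and }L_{k-1}=L\big)\quad\text{or}\quad R_k\ge e^{2h}.$$

Then $(R_k,L_k,A_k)$ is a stationary detector. Since $\mathbb P_\infty(R_0\ge x)\le Cx^{-3/4}$, we have $\mathbb P_\infty(L_0<L)=O(e^{-h/4})$.

*Information rate.* The pair $(L_0,A_0)$ takes $O(L)$ values and equals $(L,0)$ except with probability $O(e^{-h/4})$. Its entropy tends to zero. So the information rate is at most $E_*+o(1)$ as $h\to\infty$.

*Delay.* If $L_0=L$, then $\tau=\tau(h)$. Otherwise $\tau$ is at most the first passage time of $S_k$ above $2h$, which is independent of $L_0$ and has mean $O(h)$. The time $\tau(h)$ is largest when $R_0=0$, so (F2) and the reverse Fatou lemma give

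$$\mathcal I\,\mathbb E_1\tau\le h+\kappa-C_\infty+o(1).$$

*Alarm rate.* Alarms of the first kind in slots $1,\dots,L$ are disjoint events contained in $\{\tau(h)\le L\}$. Hence

$$\mathbb E_\infty A_0\le\mathbb P_\infty(\tau(h)\le L)/L+O(e^{-3h/2}).$$

Following Yakir and Pollak [19], write $1=R_{\tau(h)}/R_{\tau(h)}$, expand the numerator by (2), and change measure in each term. This gives

$$\begin{aligned}\mathbb P_\infty(\tau(h)\le L)&\le\sum_{\nu=0}^{L-1}\mathbb E^{(\nu)}\big[1/R_{\tau(h)};\ \nu<\tau(h)\le L\big]+\mathbb E_\infty\min(1,e^{-h}R_0)\\&\le L\,\mathbb E_1[1/R_{\tau(h)}]+O(e^{-3h/4}),\end{aligned}$$

where the second line uses stationarity of $R_\nu$. By (F2) and bounded convergence, the alarm rate is at most $(\zeta+o(1))e^{-h}$.

Take $h=\log(\gamma\zeta)+\epsilon$ and then let $\epsilon\to0$. We obtain

$$d(1/\gamma,P)\le D_0(\gamma)+o(1) \tag{9}$$

for every $P>E_*$. The bound (15) below, whose proof does not use this section, shows that $d(1/\gamma,E_*/2)-D_0(\gamma)$ is bounded above. Write $E_*$ as a convex combination of $E_*/2$ and $E_*+\epsilon$, with weight $O(\epsilon)$ on the former. Convexity of $d$ then extends (9) to $P=E_*$.

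### C. Average detection delay

We now prove the matching lower bound, keeping a remainder term that will be needed in Section V. Consider any stationary detector with alarm rate at most $1/\gamma$ and finite delay. By a change of measure and stationarity,

$$\mathbb E_1\frac1{R_\tau}\le\sum_{k\ge1}\mathbb E_\infty\frac{\Lambda_1\cdots\Lambda_kA_k}{R_k}=\mathbb E_\infty\Big[\frac{A_0}{R_0}\sum_{k\ge1}\Lambda_{1-k}\cdots\Lambda_0\Big]=\mathbb E_\infty A_0.$$

With (2), this yields

$$\mathbb E_1\frac{e^{-S_\tau}}{R_0+W}\le\frac1\gamma. \tag{10}$$

For $w\ge1$ define $\theta(y,w)=1/\mathbb E_\infty[(R_0+w)^{-1}\mid Y_0=y]$, and put $\Theta=\theta(Y_0,W)\ge1$. Given $Y_0$, the variable $R_0$ is independent of all later samples and states. Therefore $\mathbb E_1[e^{-S_\tau}/\Theta]\le1/\gamma$ and $\mathbb E_1[\Theta/(R_0+W)]=1$. With $\ell(t)=t+e^{-t}-1\ge0$, define

$$\Gamma:=\mathbb E_1\,\ell\Big(\log\frac{R_0+W}{\Theta}\Big)=C_\infty-\mathbb E_1\log\Theta\ge0.$$

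This measures how poorly the state $Y_0$ determines $R_0$. By Wald's identity,

$$\mathbb E_1\,\ell\big(S_\tau+\log(\Theta/\gamma)\big)\le\mathcal I\,\mathbb E_1\tau-\log\gamma+C_\infty-\Gamma. \tag{11}$$

We claim that the left side is at least $\kappa+\log\zeta-o(1)$ as $\gamma\to\infty$, uniformly over detectors.

Let $G(t)=\inf_\sigma\mathbb E_1\ell(t+S_\sigma)\ge0$, the infimum being over randomized stopping times with finite mean. By (F3),

$$\lim_{t\to-\infty}G(t)=t_*+\kappa+\zeta e^{-t_*}-1\ge\kappa+\log\zeta.$$

Let $\hat\ell(t)=\min(\ell(t),c_L)$ for $t<0$ and $\hat\ell(t)=\ell(t)$ for $t\ge0$. This function is Lipschitz. It also satisfies $\mathbb E_1\hat\ell(t+S_\sigma)\ge G(t)$. Indeed, wherever $\hat\ell<\ell$ one can continue until the walk is positive, at an expected loss of at most $c_L$ by (F1).

Fix $m$ and put $W_m=\sum_{j=0}^me^{-S_j}$ and $\Theta_m=\theta(Y_0,W_m)$. Then $1\le\Theta/\Theta_m\le W/W_m$. Replace $\ell$ by $\hat\ell$ and $\Theta$ by $\Theta_m$, and condition on the history up to slot $m$. The left side of (11) is then at least

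$$\mathbb E_1\big[G\big(S_m+\log(\Theta_m/\gamma)\big);\ \tau>m\big]-C\,\mathbb E_1\log(W/W_m).$$

As $\gamma\to\infty$, the argument of $G$ tends to $-\infty$ in probability, because $\log\Theta_m\ge0$ has mean at most $C_\infty$. Also $\mathbb P_1(\tau\le m)=\mathbb E_\infty[e^{S_m};\tau\le m]\to0$, because $\mathbb P_\infty(\tau\le m)\le m/\gamma$. Letting $m\to\infty$ proves the claim. Thus, uniformly over detectors,

$$\mathbb E_1\tau\ge D_0(\gamma)+\Gamma/\mathcal I-o(1). \tag{12}$$

Combining (9), (12) and Theorem 1 gives the following result.

**Theorem 2.** *Assume (1) and that $Z_1$ is non-arithmetic. If $\bar H\ge E_*$, then $\mathcal D(\gamma,\bar H)=D_0(\gamma)+o(1)$ as $\gamma\to\infty$.*

## V. Performance Analysis when $\bar H<E_*$

In this section, we show that a loss is unavoidable below $E_*$, that it is bounded in $\gamma$, and that it follows an exact law at low power.

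### A. The loss is strictly positive

Let $Z_1$ be non-arithmetic, and suppose that $\mathcal D(\gamma,\bar H)\le D_0(\gamma)+o(1)$ along some sequence $\gamma\to\infty$. By Theorem 1 there are stationary detectors with alarm rate at most $1/\gamma$, information rate at most $\bar H$, and delay at most $D_0(\gamma)+o(1)$.

By (12), $\Gamma\to0$. Since $\ell$ is bounded away from zero outside each neighbourhood of the origin, $\Theta/(R_0+W)\to1$ in probability. The law of $R_0+W$ is fixed, so $\hat R=\Theta-W$ satisfies $\hat R-R_0\to0$ in probability.

Now $\hat R$ is a function of $(Y_0,W)$, and $W$ is independent of $(X_0,Y_0)$. Lower semicontinuity and data processing give

$$E_*=I(Z_0;R_0)\le\liminf I(Z_0;\hat R)\le\liminf I(X_0;Y_0)\le\bar H.$$

Hence $\liminf_{\gamma\to\infty}[\mathcal D(\gamma,\bar H)-D_0(\gamma)]>0$ whenever $\bar H<E_*$.

### B. A low-power detector

Let $\psi(u)$, $u\ge0$, be the positive multiple of $\mathrm{Ai}(u-a)$ with $\int_0^\infty\psi^2=1$. Then $\psi(0)=0<\psi'(0)$, $\psi>0$ on $(0,\infty)$, and $\psi''=(u-a)\psi$. Multiplying this equation by $\psi$ and by $u\psi'$ and integrating gives

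$$\int_0^\infty\psi'^2\,du=\frac a3,\qquad\int_0^\infty u\psi^2\,du=\frac{2a}3. \tag{13}$$

The same profile appears in optimal quantum phase estimation [20]. The function $\varphi_0=-\psi'/\psi$ satisfies

$$\varphi_0'-\varphi_0^2=a-u \tag{14}$$

and $|\varphi_0(u)|\le C(u+1/u)$. The Hadamard product of Ai gives $\varphi_0'(u)=\sum_j(u-a-a_j)^{-2}$, where $a_j\le-a$ are the zeros of Ai. So $\varphi_0$ is increasing and concave, and $\varphi_0'(u)\to0$ as $u\to\infty$. In particular, $\psi$ is log-concave.

The detector has two parts. A *sentinel* runs all the time, and it occasionally starts a sequential test.

*The sentinel.* Fix a function $z$ with $|z|\le1/2$, $\mathbb E_\infty z(X_1)=0$ and $\mu=\mathbb E_1z(X_1)>0$. Put $\sigma_z^2=\mathbb E_\infty z(X_1)^2$. In this subsection constants may depend on $z$, but not on $\gamma$ or on the large integer $n$.

Let $\pi_i\propto\psi(i/n)^2$ be a probability on $\{1,2,\dots\}$. Let $c_0=0$ and $c_i=\frac14\min(\pi_i,\pi_{i+1})$. On reading $x$, the sentinel moves from $i$

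$$\text{to }i+1\text{ with probability }\frac{c_i}{\pi_i}(1-z(x)),\qquad\text{to }i-1\text{ with probability }\frac{c_{i-1}}{\pi_i}(1+z(x)),$$

and otherwise stays. Under $\mathbb P_\infty$ it is reversible with stationary law $\pi$, and $\pi_1=O(n^{-3})$. Started from $\pi$, its law after reading $x$ is $\pi_i(1+2z(x)\lambda_i)$, where

$$\lambda_i=\frac{c_i-c_{i-1}}{\pi_i}=\frac14\Big[\min\Big(1,\frac{\pi_{i+1}}{\pi_i}\Big)-\min\Big(1,\frac{\pi_{i-1}}{\pi_i}\Big)\Big],\qquad\pi_0=0.$$

Here $n\lambda_i\to-\varphi_0(u)/2$ when $i/n\to u>0$, and $n|\lambda_i|\le C(i/n+n/i)$. The function $\eta(t)=(1+t)\log(1+t)-t$ is at most $t^2$ and is asymptotic to $t^2/2$ at zero. By dominated convergence and (13), the information rate of the sentinel is

$$\mathbb E_\infty\sum_i\pi_i\,\eta\big(2z(X_1)\lambda_i\big)\sim\frac{\sigma_z^2}{2n^2}\int_0^\infty\psi'^2\,du=\frac{a\sigma_z^2}{6n^2}.$$

Under $\mathbb P_1$ the sentinel is a birth and death chain with reversible measure $\pi_i\beta^i$, where $\beta=(1-\mu)/(1+\mu)$. The mean passage time from $i\ge2$ to $i-1$ is therefore

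$$t_i=\frac1{(1+\mu)c_{i-1}}\sum_{j\ge0}\pi_{i+j}\beta^j.$$

Log-concavity gives $\pi_{i+j}/\pi_i\le\pi_{1+j}/\pi_1\le C(1+j)^2$. Hence $t_i\le C$, and $t_i\to2/\mu$ when $i/n\to u>0$. Let $\bar t(i)=t_2+\dots+t_i$ be the mean time to reach state 1. By (13),

$$\sum_i\pi_i\bar t(i)\sim\frac{4an}{3\mu}.$$

*The test.* Put $h=\log\gamma$. Whenever the sentinel is at 1 and no test is running, a test starts with the next sample. Its score $Q$ starts at zero, and its $j$-th sample adds the rounded log-likelihood ratio $2^{-j}\lfloor2^jZ\rfloor$. The total rounding error is less than 1. The test ends with an alarm when $Q\ge h$, and it fails when $Q\le-2$. The test register holds one of the values "idle", "alarm" or $(j,Q)$.

Under $\mathbb P_\infty$, start the sentinel from $\pi$ and the register at idle. Let $Q_j\le S_j$ be the sum of $j$ rounded increments. In any slot, the register equals $(j,q)$ with probability at most $\pi_1\mathbb P_\infty(Q_j=q)$, and

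$$\mathbb E_\infty[\,j+|Q_j|;\ Q_j>-2\,]\le Cj\,\mathbb E_\infty e^{S_j/2}=Cj\varrho^j.$$

An alarm has probability at most $\pi_1\mathbb P_\infty(\sup_jS_j\ge h)\le\pi_1/\gamma$. The joint laws are thus tight, and a Cesàro limit gives a stationary detector satisfying the same bounds.

The register is not idle with probability $O(n^{-3})$. The weights $4^{-j}e^{-|q|}$, $q\in2^{-j}\mathbb Z$, are summable, so the pair $(j,q)$ can be coded with length $C(j+|q|)$. The entropy of the register is therefore $O(n^{-3}\log n)$. The information rate of the whole detector is at most $(1+o(1))a\sigma_z^2/(6n^2)$, uniformly in $\gamma$.

*Delay.* Suppose the change occurs while a test is running or about to start, with the sentinel at $i$. Let $\sigma$ be the remaining length of the test and $p$ its probability of ending in an alarm. The test ends no later than the first passage of $S_k$ above $h+3$, and failure implies $S_\sigma\le1$. By Wald's identity and (F1),

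$$\mathbb E_1\sigma\le ph/\mathcal I+C.$$

Moreover,

$$\mathbb E_1[\sigma;\text{failure}]\le\sum_jj\,\mathbb P_1(S_j\le1)\le\sum_jje^{1/2}\varrho^j\le C.$$

After a failure the sentinel is at most at $i+\sigma$. So the wait for the next test contributes at most $\bar t(i)+C$ to the expected delay.

Let $d_1$ be the expected time to an alarm from the start of a fresh test. Such a test has $p\ge\mathbb P_1(\inf_jS_j\ge-1)>0$. Thus $d_1$ is finite and $d_1\le ph/\mathcal I+C+(1-p)d_1$, which gives $d_1\le h/\mathcal I+C$. From an arbitrary state, the expected delay is then at most $\bar t(i)+h/\mathcal I+C$. Averaging over $\pi$,

$$\mathbb E_1\tau\le\frac{\log\gamma}{\mathcal I}+(1+o(1))\frac{4an}{3\mu}.$$

Choose $n\sim\sigma_z\sqrt{a/(6P)}$ so that the information rate is at most $P$. The last term becomes $(1+o(1))(2a/3)^{3/2}\sigma_z/(\mu\sqrt P)$. Take $z$ proportional to the centred version of $\min(\Lambda,M)$. With moments computed under $f_0$,

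$$\frac\mu{\sigma_z}=\frac{\mathrm{Cov}(\Lambda,\min(\Lambda,M))}{\sqrt{\mathrm{Var}\min(\Lambda,M)}}\ge\sqrt{\mathrm{Var}\min(\Lambda,M)}\to\chi\qquad(M\to\infty).$$

Reading $1/\chi$ as zero if $\chi=\infty$, we have shown that as $P\to0$,

$$\sup_{\gamma>1}\Big[d(1/\gamma,P)-\frac{\log\gamma}{\mathcal I}\Big]\le\frac{(2a/3)^{3/2}/\chi+o(1)}{\sqrt P}. \tag{15}$$

Since $d$ is nonincreasing in $P$, the left side is finite for every $P>0$. Together with Section V-A, this gives the following result.

**Theorem 3.** *Assume (1) and that $Z_1$ is non-arithmetic. If $0<\bar H<E_*$, then*

$$0<\liminf_{\gamma\to\infty}\big[\mathcal D(\gamma,\bar H)-D_0(\gamma)\big]\le\limsup_{\gamma\to\infty}\big[\mathcal D(\gamma,\bar H)-D_0(\gamma)\big]<\infty.$$

### C. Average detection delay at low power

We now show that the constant in (15) cannot be improved. Assume $\chi^2<\infty$, and let $\bar H\to0$ with $\gamma\sqrt{\bar H}\to\infty$. Take any admissible vector with $\mathbb EA\le1/\gamma$ and $I(X;V',A)\le\bar H$. Put

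$$n=\sqrt{\frac{2a}{3\chi^2\bar H}},\qquad v_0=\frac{\log\gamma}{\mathcal I},\qquad U=\frac{V-v_0}n.$$

Then $n\to\infty$ and $n/\gamma\to0$. We must show that $\mathbb EU\ge2a/3-o(1)$. All estimates below are uniform over the admissible vectors.

*Step 1: $U$ is rarely negative.* In the associated stationary detector, let $F=\{V_0\le v\}$ have probability $p>0$. Then $\mathbb E_1[S_\tau\mid F]\le\mathcal Iv$ by Wald's identity. Jensen's inequality gives

$$\mathbb E_1[\log(R_0+W)\mid F]\le2\log\frac{\mathbb E_1(R_0+W)^{1/2}}p.$$

Restricting (10) to $F$ and applying Jensen's inequality again, we get $-\log(\gamma p)\ge-\mathcal Iv-2\log(C/p)$. This says $p^3\le Ce^{\mathcal Iv}/\gamma$, that is,

$$\mathbb P(U\le-t)\le Ce^{-\mathcal Int/3},\qquad t\ge0. \tag{16}$$

*Step 2: a concave test function.* Fix $\epsilon>0$, and choose $u_1>0$ with $\varphi_0'(u_1+2\epsilon)\le\epsilon$. Let $\varphi(u)=\varphi_0(u+2\epsilon)$ on $[-\epsilon,u_1]$. Continue it by its tangent line on the left and by a constant on the right. Then $\varphi$ is concave, nondecreasing and bounded above. By (14), its right derivative satisfies $\varphi'-\varphi^2\ge a-u-3\epsilon$ for $u\ge-\epsilon$. By (16), $\mathbb E[1+U^2;U<-\epsilon]$ is exponentially small in $n$. Hence

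$$\mathbb E[\varphi'(U)-\varphi(U)^2]\ge a-\mathbb EU-3\epsilon-o(1). \tag{17}$$

*Step 3: the new state must be correlated with the sample.* Put $w(v)=\varphi((v-v_0)/n)$, $\tilde V=(1-A)V'$ and $\Lambda=\Lambda(X)$. Since $\mathbb E[\Lambda\mid V]=1$, the conditional Jensen inequality and (6) give

$$\mathbb E[\Lambda w(\tilde V)]\le\mathbb Ew(V-1)\le\mathbb Ew(V)-\mathbb E\varphi'(U)/n.$$

On the other hand, $V'$ has the law of $V$, and $|w(0)|\le C(1+v_0/n)$. So

$$\mathbb Ew(\tilde V)\ge\mathbb Ew(V)-C(1+v_0/n)/\gamma=\mathbb Ew(V)-o(1/n).$$

Let $\Phi=\max(w(\tilde V),\varphi(-\epsilon))$. It is a function of $(V',A)$, bounded by a constant that depends only on $\epsilon$. By (16),

$$\mathbb E(\Phi-w(\tilde V))^2\le C\,\mathbb E[U^2;U<-\epsilon]+\frac{Cv_0^2}{n^2\gamma}=o(n^{-2}).$$

Subtract the first two bounds, and use the Cauchy–Schwarz inequality to replace $w(\tilde V)$ by $\Phi$. We obtain

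$$-\mathbb E[(\Lambda-1)\Phi]\ge\frac{\mathbb E\varphi'(U)-o(1)}n. \tag{18}$$

Also $\mathbb E\Phi^2\le\mathbb E\varphi(U)^2+o(1)$, since $\Phi=w(V')$ outside an event of vanishing probability.

*Step 4: this correlation costs information.* Since $\mathbb E\Lambda^2<\infty$, there are $\delta_n\to0$ with $n\,\mathbb E(\Lambda-\delta_nn)^+\to0$. Let $z_n$ be the centred version of $\min(\Lambda,\delta_nn)$. Then $\mathbb Ez_n^2\le\chi^2$, and (18) remains true with $z_n$ in place of $\Lambda-1$.

The function $\Psi=-2z_n\Phi/(\chi^2n)$ tends to zero uniformly. Let $\mathbb E_\otimes$ denote expectation when $X$ and $(V',A)$ are made independent. Then $\mathbb E_\otimes\Psi=0$ and $\mathbb E_\otimes\Psi^2\le4\mathbb E\Phi^2/(\chi^2n^2)$. The Donsker–Varadhan inequality gives

$$\bar H\ge\mathbb E\Psi-\log\mathbb E_\otimes e^\Psi\ge\frac2{\chi^2n^2}\Big(\mathbb E[\varphi'(U)-\varphi(U)^2]-o(1)\Big).$$

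By the choice of $n$, we have $\chi^2n^2\bar H/2=a/3$. So (17) yields $\mathbb EU\ge2a/3-3\epsilon-o(1)$. Since $\epsilon$ is arbitrary, this matches (15), and Theorem 1 gives the following result.

**Theorem 4.** *Assume (1) and $\chi^2<\infty$. As $\bar H\to0$ and $\gamma\sqrt{\bar H}\to\infty$,*

$$\mathcal D(\gamma,\bar H)=\frac{\log\gamma}{\mathcal I}+(1+o(1))\,\frac{(2a/3)^{3/2}}{\sqrt{\chi^2\bar H}}.$$

*Remark.* The error term is relative to the second summand, however large $\gamma$ is. Some condition on $\gamma\sqrt{\bar H}$ is necessary, because alarms raised at random achieve delay $\gamma$ without reading any data.

## VI. Numerical Results

We evaluate the formulas for the example of [2], a change from $\mathcal N(0,1)$ to $\mathcal N(0.5,1)$. Here $\mathcal I=I_0=0.125$ and $\chi^2=e^{1/4}-1\approx0.284$. The critical energy is $0.125\,k_BT$ per slot, or about $5.2\times10^{-22}$ J at 300 K. This is less than a fifth of the cost of erasing one bit, and far below the consumption of present electronics.

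For $\gamma=10^6$ we have $\log\gamma/\mathcal I\approx111$. Table I compares the two terms of Theorem 4 with the first-order delay $(E_s/\bar H)\log\gamma/\mathcal I$ of greedy sampling, for hardware that already achieves $E_s=E_*$. The entries are values of asymptotic formulas with the error terms dropped, not simulations.

**Table I.** Approximate detection delay in slots, $\gamma=10^6$.

| $\bar H/k_BT$ | Theorem 4 | Greedy sampling with $E_s=E_*$ |
|---|---|---|
| $10^{-2}$ | 147 | 1,382 |
| $10^{-3}$ | 226 | 13,816 |
| $10^{-4}$ | 476 | 138,155 |

## VII. Conclusions

We characterized the smallest long-run detection delay of an energy harvesting sensor limited only by the second law. The two regimes of [2] have counterparts that do not depend on the hardware. When the log-likelihood ratio has a density, $D(f_1\|f_0)$ sets the speed of optimal detection, while $k_BT\,D(f_0\|f_1)$ per slot is the power it requires. Below that power the loss is additive. For finite $\chi^2$ it grows as $\bar H^{-1/2}$, with an explicit constant. It remains open to evaluate (7) explicitly at intermediate powers, to treat Lorden's worst-case criterion, and to account for devices of limited size or speed.
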